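# A short proof of the lower bound on the number of clusters of BNP-MRF priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian nonparametric (BNP) priors let the number of clusters grow with the sample size, while Markov random fields (MRF) encourage neighboring observations to share a cluster. For a prior combining the two on a graph of maximal degree $D$ with interaction $\beta$, Lü, Arbel and Forbes gave lower bounds on the expected number of clusters. These are logarithmic for the Dirichlet process and polynomial for the Pitman–Yor process. We prove both with a single observation: the interaction leaves each label at least $e^{-D\beta}$ times as likely to appear. The argument takes a few lines and needs no predictive distribution for the field, no recursion and no assumption on the law of the weights. It also improves the Pitman–Yor exponent from $\sigma e^{-D\beta}$ to the optimal $\sigma$, and gives the conjectured extension to Gibbs-type priors. The original proof in fact analyzes a different, sequential model, for which we give a separate short proof.

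**Keywords** Bayesian nonparametrics · Markov random fields · Number of clusters · Finite energy · Occupancy problem

## 1 Introduction

Spatial clustering calls for priors that favor equal labels at neighboring sites without fixing the number of labels. The BNP-MRF prior of Lü, Arbel and Forbes [8] does so by using stick-breaking weights as the external field of a Potts model. Since the interaction rewards large clusters, it is natural to ask whether the number $K_n$ of clusters among $n$ sites still grows with $n$.

The main theoretical result of [8], its Proposition 2, answers this question. Let the graph have maximal degree $D$, let $\beta\ge0$ be the interaction parameter, and put

$$q=e^{-D\beta}\in(0,1].$$

For the Dirichlet process (DP) with concentration $\alpha$ and the Pitman–Yor process (PY) with discount $\sigma$, the result reads

$$\mathbb E[K_n]\gtrsim q\alpha\log n\quad\text{(DP)},\qquad\qquad \mathbb E[K_n]\gtrsim c\,n^{q\sigma}\quad\text{(PY)},\tag{1}$$

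for some $c>0$. In [8], $a_n\gtrsim b_n$ means $\limsup a_n/b_n\ge1$. We prove (1) with $\liminf$ in place of $\limsup$.

The original argument counts clusters observation by observation, so it has to integrate out the weights and derive a predictive distribution. We keep the weights fixed and count label by label. Only the conditional law of one site given the others is then needed, and it can be read off the definition.

Section 2 discusses earlier work and Section 3 recalls the model. The results are stated in Section 4, and Section 5 concludes. Proofs are in the Appendix, the main one being A.1.

## 2 Related work

The closest work is [8], whose model builds on [1]. Our numbering and comments refer to its first preprint version, and we have not compared the later versions. Its proof of (1), the only one we know of, first derives a predictive formula and bounds its denominator. The DP is then handled by a harmonic sum. The PY is handled, for $\alpha\ge0$, by a recursion following [13] and an estimate of the resulting product.

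A related construction multiplies an exchangeable partition probability by a Potts factor [10, 14, 15]. Its number of clusters is studied by simulation in [15], and its lack of consistency across sample sizes is noted in [11].

Our ingredients are classical. Lower bounds on single-site conditional probabilities go by the name of *finite energy* [9], and applying them one site at a time is a standard way to compare a field with a product measure [7]. Counting label by label is the usual approach to the infinite occupancy problem [3, 6]. Occupancy under Markovian dependence is studied in [2], through Doeblin's coefficient, and in [5]. Our contribution is to combine these tools for BNP-MRF priors.

## 3 BNP-MRF priors

As usual the base measure is non-atomic, so that $K_n$ is the number of distinct values among the labels $z_1,\dots,z_n$.

### 3.1 Priors without interaction

Let $\boldsymbol\pi=(\pi_k)_{k\ge1}$ be random nonnegative weights with sum one. For $0\le\sigma<1$ and $\alpha>-\sigma$, the $\mathrm{PY}(\alpha,\sigma)$ weights are $\pi_k=\tau_k\prod_{l<k}(1-\tau_l)$, with independent $\tau_k\sim\mathcal B(1-\sigma,\alpha+k\sigma)$. The DP is the case $\sigma=0$.

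Write $\mathbb E_0$ for expectation when the labels are i.i.d. with law $\boldsymbol\pi$, given $\boldsymbol\pi$. For PY weights the partition then follows the Chinese restaurant rule [12, Chapter 3]. Given clusters of sizes $n_1,\dots,n_{K_n}$, observation $n+1$ opens a new cluster or joins cluster $\ell$ with respective probabilities

$$\frac{\alpha+\sigma K_n}{\alpha+n}\qquad\text{and}\qquad\frac{n_\ell-\sigma}{\alpha+n}.\tag{2}$$

This rule, also used in [8], is the only result on these priors that we import to prove (1).

We recall how it gives the classical mean $M_n(\alpha,\sigma)=\mathbb E_0[K_n]$. By exchangeability, observation $i+1$ is new with the same probability that observation $1$ is alone among the first $i+1$. By (2) this probability is $\prod_{j=1}^{i}\big(1-\frac{1-\sigma}{\alpha+j}\big)$. Hence

$$M_n(\alpha,\sigma)=\frac{\Gamma(\alpha+1)}{\Gamma(\alpha+\sigma)}\sum_{i=0}^{n-1}\frac{\Gamma(\alpha+\sigma+i)}{\Gamma(\alpha+1+i)}\ \sim\ \begin{cases}\alpha\log n,&\sigma=0,\\[2pt] \dfrac{\Gamma(\alpha+1)}{\sigma\,\Gamma(\alpha+\sigma)}\,n^\sigma,&\sigma>0,\end{cases}\tag{3}$$

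because the summand is asymptotic to $i^{\sigma-1}$.

### 3.2 Adding the Markov interaction

Let $\mathcal G$ be a graph on the positive integers with maximal degree $D$. For $\mathbf z=(z_1,\dots,z_n)$, let $H(\mathbf z)$ count the edges within $\{1,\dots,n\}$ whose endpoints have the same label. The *BNP-MRF prior* [8, Eqs. (15)–(18)] draws $\boldsymbol\pi$ and then draws the labels from

$$p(\mathbf z\mid\boldsymbol\pi)=\frac{1}{C_n(\boldsymbol\pi)}\Big(\prod_{j=1}^n\pi_{z_j}\Big)e^{\beta H(\mathbf z)},\tag{4}$$

where $C_n(\boldsymbol\pi)$ is the normalizing constant. Taking $\beta=0$ gives back Section 3.1.

## 4 Number of clusters and predictive distribution

Our main result compares the prior with its version without interaction. It is proved in Appendix A.1.

**Proposition 1 (Expected number of clusters)** *Under the BNP-MRF prior (4), for any law of the weights and every $n\ge1$,*

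$$q\,\mathbb E_0[K_n]\ \le\ \mathbb E[K_n]\ \le\ q^{-1}\,\mathbb E_0[K_n].$$

*In particular (1) holds, for all $\alpha>-\sigma$, and in the PY case $\mathbb E[K_n]$ is of exact order $n^\sigma$.*

*Remark 1* Remark 2 of [8] conjectures that the power-law bound in (1) extends to Gibbs-type priors. Take such a prior with discount $\sigma\in(0,1)$, excluding the trivial one that always has a single atom. By [4, Theorem 12], its partition without interaction is a mixture of laws under which $K_n/n^\sigma\to s\in[0,\infty]$ almost surely, where $s=0$ is the one-cluster partition. Fatou's lemma gives $\liminf\mathbb E_0[K_n]/n^\sigma>0$. Proposition 1 therefore proves the conjecture for the prior (4), with the larger exponent $\sigma$.

Proposition 1 establishes (1) for the model for which it is stated. The proof in [8], however, works with a predictive rule. Let $\tilde n_\ell$ be the number of neighbors of site $n+1$ in cluster $\ell$. Under this rule, site $n+1$ opens a new cluster or joins cluster $\ell$ with probabilities proportional to

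$$\alpha+\sigma K_n\qquad\text{and}\qquad(n_\ell-\sigma)\,e^{\beta\tilde n_\ell}.\tag{5}$$

Applying (5) at every step, starting from $K_1=1$, defines what we call the *sequential model*. The bounds (1) hold under this reading too, by comparison with an ordinary PY process. The proof is in Appendix A.2.

**Proposition 2 (Sequential model)** *In the sequential model, for $0\le\sigma<1$, $\alpha>-\sigma$ and every $n\ge1$,*

$$\mathbb E[K_n]\ \ge\ M_n(q\alpha,q\sigma).$$

*By (3), both bounds in (1) follow.*

*Remark 2* The two rates in (1) are thus those of a single process, $\mathrm{PY}(q\alpha,q\sigma)$. The first inequality in our proof is essentially Eq. (50) of [8]. Recognizing the rescaled parameters replaces the two case-by-case calculations that follow it there, and covers $-\sigma<\alpha<0$ as well.

The last proposition is not needed for (1). It explains where (5) comes from and why we treat the two readings separately. A Gibbs-type prior gives a partition with cluster sizes $n_1,\dots,n_k$ the probability $V_{n,k}\prod_\ell(1-\sigma)_{(n_\ell-1)}$, where $(a)_{(m)}$ is the rising factorial and

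$$V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1},\tag{6}$$

see [4]. Multiplying this probability by $e^{\beta H}$ and normalizing over partitions gives the *partition model* of [10, 14, 15]. The following is proved in Appendix A.3.

**Proposition 3 (Scope of the predictive formula)**

*(i) In the partition model on $n+1$ sites, suppose that the first $n$ sites form $k$ given clusters, and put $\eta=\sum_\ell(n_\ell-\sigma)(e^{\beta\tilde n_\ell}-1)$. Then site $n+1$ opens a new cluster or joins cluster $\ell$ with respective probabilities*

$$\frac{V_{n+1,k+1}}{V_{n,k}+V_{n+1,k}\,\eta}\qquad\text{and}\qquad\frac{V_{n+1,k}\,(n_\ell-\sigma)e^{\beta\tilde n_\ell}}{V_{n,k}+V_{n+1,k}\,\eta}.$$

*(ii) For DP or PY weights and $\beta>0$, the prior (4) does not obey (5), even on two adjacent sites.*

*(iii) For PY weights and $\beta>0$, there is a graph with $D=1$ on which the partition model has $\mathbb E[K_n]=O(\log n)$.*

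*Remark 3* The formula in (i) is that of [8, Proposition 1], and it reduces to (5) for PY weights. Its derivation there integrates out $\boldsymbol\pi$ without the factor $1/C_n(\boldsymbol\pi)$, which turns (4) into the partition model. By (iii), the power-law bound in (1) is false for that model.

## 5 Conclusion and perspectives

Once the weights are fixed, the bounds (1) follow from a single-site inequality and the concavity of $1-(1-x)^n$. On a graph of bounded degree, the interaction in a BNP-MRF prior changes the expected number of clusters by at most a constant factor, whatever the law of the weights. We have not determined the exact growth rate of the sequential model, nor treated its Gibbs-type analogue.

## A Appendix

### A.1 Proof of Proposition 1

Condition on $\boldsymbol\pi$. The function $f(x)=1-(1-x)^n$ is increasing and concave on $[0,1]$ with $f(0)=0$, so $f(qx)\ge qf(x)$. Without interaction, label $k$ appears with probability $f(\pi_k)$.

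Let $m_l\in[0,D]$ be the number of neighbors of site $j$ with label $l$. By (4),

$$\mathbb P(z_j=k\mid z_i,\ i\ne j)=\frac{\pi_k\,e^{\beta m_k}}{\sum_l\pi_l\,e^{\beta m_l}}\in\big[\,q\pi_k,\ \pi_k/q\,\big].\tag{7}$$

By averaging, the same bounds hold given only $z_1,\dots,z_{j-1}$. Revealing the sites in order, all $n$ of them avoid $k$ with probability at most $(1-q\pi_k)^n$. Thus

$$\mathbb P(k\text{ appears})\ \ge\ f(q\pi_k)\ \ge\ q\,f(\pi_k).$$

Summing over $k$ and averaging over $\boldsymbol\pi$ gives $\mathbb E[K_n]\ge q\,\mathbb E_0[K_n]$. With (3) and $n^\sigma\ge n^{q\sigma}$, this proves (1).

For the additional upper bound, put $x_k=\min(1,\pi_k/q)$. In the same way (7) gives $\mathbb P(k\text{ appears})\le f(x_k)\le f(qx_k)/q\le f(\pi_k)/q$, and we sum and average as before. ∎

### A.2 Proof of Proposition 2

Since $\sigma K_n+\sum_\ell(n_\ell-\sigma)=n$ and $1\le e^{\beta\tilde n_\ell}\le1/q$, the weights in (5) sum to at most $\alpha+n/q$. Given the past, site $n+1$ therefore opens a cluster with probability at least $(\alpha+\sigma K_n)/(\alpha+n/q)$, so

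$$\mathbb E[K_{n+1}]\ \ge\ \mathbb E[K_n]+\frac{q\alpha+q\sigma\,\mathbb E[K_n]}{q\alpha+n}.$$

The pair $(q\alpha,q\sigma)$ is an admissible PY parameter, and by (2) the sequence $M_n(q\alpha,q\sigma)$ satisfies this relation with equality. Both sequences start at $1$ and the right-hand side is increasing in $\mathbb E[K_n]$, so the claim follows by induction. ∎

### A.3 Proof of Proposition 3

(i) This is the computation of [8]. After canceling the factors that depend only on the first $n$ sites, a new cluster has weight $V_{n+1,k+1}$ and cluster $\ell$ has weight $V_{n+1,k}(n_\ell-\sigma)e^{\beta\tilde n_\ell}$. The total is $V_{n+1,k+1}+V_{n+1,k}(n-\sigma k+\eta)$, which equals $V_{n,k}+V_{n+1,k}\eta$ by (6).

(ii) Let $S=\sum_k\pi_k^2$. By (2), $\mathbb E[S]=(1-\sigma)/(1+\alpha)<1$. Since $S\ge\tau_1^2$ exceeds this value with positive probability, $S$ is not constant. On two adjacent sites, (4) gives $\mathbb P(z_1=z_2\mid\boldsymbol\pi)=g(S)$, where $g(s)=e^\beta s/(1+(e^\beta-1)s)$ is strictly concave. By Jensen's inequality,

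$$\mathbb P(z_1=z_2)<g(\mathbb E[S])=\frac{(1-\sigma)e^\beta}{\alpha+\sigma+(1-\sigma)e^\beta},$$

and the right-hand side is the value prescribed by (5).

(iii) Take the graph with edges $\{2i-1,2i\}$, $i\ge1$. Put $m=\lfloor n/2\rfloor$, $W=1-S$ and $b=1-e^{-\beta}$, so that $C_n(\boldsymbol\pi)=e^{\beta m}(1-bW)^m$. The partition model is obtained by drawing $\boldsymbol\pi$ from the PY law reweighted by $(1-bW)^m/Z_m$, where $Z_m=\mathbb E[(1-bW)^m]$, and then drawing $\mathbf z$ from (4). Write $\widetilde{\mathbb E}$ for expectation in this model.

The event $\{1-\tau_1\le1/m\}$ has PY probability at least a constant times $m^{-(\alpha+\sigma)}$. On it $W\le2/m$, so $(1-bW)^m\ge1/16$ for $m\ge4$. Hence $\log(1/Z_m)=O(\log m)$. Jensen's inequality and $e^x(1-x)\le1$ now give

$$bm\,\widetilde{\mathbb E}[W]\le\log\widetilde{\mathbb E}\big[e^{bmW}\big]\le\log(1/Z_m)=O(\log m).$$

Let $k^*$ be a label of largest weight. Then $S\le\pi_{k^*}$, so (7) gives $\mathbb P(z_j\ne k^*\mid\boldsymbol\pi)\le e^\beta(1-\pi_{k^*})\le e^\beta W$. Since $K_n\le1+\#\{j:z_j\ne k^*\}$, we obtain $\widetilde{\mathbb E}[K_n]\le1+e^\beta n\,\widetilde{\mathbb E}[W]=O(\log n)$. ∎
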